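# A SHORT PROOF OF THE DEFERRAL BOUND FOR CALIBRATED THREE-WAY DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor of bibliographic references can control both of its error rates by deferring doubtful cases to a human. The main theorem of Anonymous (2026) bounds the deferral rate of such an auditor by three terms, the last of which prices the error budget that calibration leaves unused. Its proof solves the oracle problem through ROC curves and the Neyman–Pearson lemma, and then bounds the slope of the solution. We prove the full theorem without solving the oracle problem. We start from an arbitrary feasible rule and turn some of its doubtful decisions into deferrals until it meets the tighter error levels. Bayes' rule then bounds the added deferral in one line. The proof is self-contained, adds no assumptions, and gives the same constants, which are sharp.

## 1 INTRODUCTION

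Language models sometimes invent references, and automatic detectors of such references make errors in both directions. Anonymous (2026), which we call the source paper, combines several detectors into a score and calibrates two thresholds on it. Each reference is then accepted, flagged, or deferred. The error guarantee for this rule, Theorem 1 of that paper, follows the construction of Li et al. (2022). The result that the paper identifies as its theoretical contribution is its Theorem 3, a bound on the deferral rate, together with its Corollary 4.

The existing proof of Theorem 3 first determines the best possible rule. It constructs optimal randomized tests, expresses their deferral rate through an ROC curve, and applies the Neyman–Pearson lemma. Concavity and a bound on one-sided derivatives finish the argument. Yet the theorem only compares optimal values, which suggests two questions:

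Q1. What must be known about calibration in order to prove the bound?

Q2. Can the optimal deferral rates at two error levels be compared without finding either optimum?

We answer the first with p-values and the second with *thinning*, that is, replacing decisions by deferrals at random. Theorems 1 and 3 and Corollary 4 keep their original numbers.

- **Calibration from uniform p-values** (Section 3). The realized error rates are uniform order statistics. This classical fact is the only input about sampling, and it also yields Theorem 1 and Corollary 4.
- **Efficiency from thinning** (Section 4). Our contribution is a proof of Theorem 3 in two short steps. It uses no ROC curve, optimal test, likelihood ratio, concavity, or derivative.
- **Comparison** (Section 5). We list the steps that disappear and give an example in which the bound on the unused budget is attained.

## 2 PROBLEM SETUP

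Let $(X,Y)\sim P$, where $X$ collects the detector outputs for a reference and $Y$ is $0$ if the reference is valid and $1$ if it is hallucinated. The variable $X$ may take values in any measurable space. Write $\pi_y=P(Y=y)>0$ and $\eta_y=P(Y=y\mid X)$, and let $P_y$ and $E_y$ denote probability and expectation given $Y=y$. For bounded measurable functions $f$ of $X$, Bayes' rule reads

$$E[\eta_y f]=\pi_y E_y[f]. \tag{1}$$

To treat both classes at once, we say that flagging *excludes* label $0$ and accepting excludes label $1$. A rule is a pair $\varphi=(\varphi_0,\varphi_1)$ of nonnegative measurable functions of $X$ with $\varphi_0+\varphi_1\le1$, where $\varphi_y$ is the probability of excluding $y$. Its error rates and deferral rate are

$$e_y(\varphi)=E_y[\varphi_y],\qquad U(\varphi)=1-E[\varphi_0]-E[\varphi_1].$$

Thus $e_0$ is the false-positive rate and $e_1$ is the false-negative rate. A rule is *feasible at* $a=(a_0,a_1)\in[0,1]^2$ if $e_y(\varphi)\le a_y$ for both $y$. Let $U^\star(a)$ be the infimum of $U$ over these rules, written $U^\star_{[M]}$ in the source paper. It is non-increasing in each level. The user's tolerances are $\alpha=(\alpha_0,\alpha_1)=(\alpha_{\rm FP},\alpha_{\rm FN})\in(0,1)^2$.

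Fix a measurable real score $s$. To break ties, let $Z=(s(X),\xi)$ with an independent $\xi\sim\mathrm{Unif}(0,1)$, and order such pairs lexicographically. Write $z\prec_0z'$ for $z>z'$ and $z\prec_1z'$ for $z<z'$, so that $\prec_y$ lists the strongest evidence against label $y$ first.

A *threshold rule* excludes $y$ when $Z\in T_y$, where $T_0$ is an upper ray, $T_1$ is a lower ray, and the two are disjoint. After averaging over $\xi$, these are the rules that threshold $s$ and randomize at the threshold values. Let $U^\star_s(a)$ be the infimum of $U$ over threshold rules feasible at $a$, and let $\mathrm{Reg}_s=U^\star_s-U^\star$.

The sampling assumptions are those of the source paper. The score is fitted independently of a calibration sample with $n_y$ references of class $y$. Given the labels, the calibration scores are independent, and those of class $y$ have the law of $s(X)$ under $P_y$. Each receives its own noise $\xi$. We condition on the score and the labels, and use $\mathbb P$ and $\mathbb E$ for the remaining calibration randomness. The conclusions involve the labels only through $(n_0,n_1)$, so they also hold given these counts.

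**Algorithm 1** (the calibration of Anonymous, 2026, in symmetric notation). The inputs are the calibration pairs, $\alpha$, and $\delta\in(0,1)$.

1. Put $\delta_0=1-\sqrt{1-\delta}$. Let $k_y$ be the least $k\le n_y$ with $\mathbb P(\mathrm{Bin}(n_y,1-\alpha_y)\ge k)\le\delta_0$, and put $r_y=n_y-k_y+1$.
2. Let $\theta_y$ be the $r_y$-th calibration pair of class $y$ in the order $\prec_y$, and put $C_y=\{z:z\prec_y\theta_y\}$. If there is no such $k_y$, call the threshold infinite and put $C_y=\emptyset$.
3. If both thresholds are finite and $\theta_0<\theta_1$, they have *crossed*. Take a cut $\tau$ strictly between them (the source paper uses a midpoint), flag if $Z>\tau$, and accept otherwise.
4. In every other case, exclude $y$ on $C_y$ and defer elsewhere.

The source paper writes $(\hat\lambda_2,\hat\lambda_1)$ for $(\theta_0,\theta_1)$. The version without tie-breaking uses $s(X)$ in place of $Z$. Whether or not the thresholds cross, the returned rule $h$ satisfies

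$$h\text{ excludes }y\text{ only on }C_y,\quad\text{and}\quad h\text{ defers only outside }C_0\cup C_1. \tag{2}$$

We write $\hat a_y=P_y(Z\in C_y)$ for the population error rate of threshold $y$, and $\hat a=(\hat a_0,\hat a_1)$.

## 3 VALIDITY: ERROR RATES AS UNIFORM ORDER STATISTICS

We include the error guarantee because Corollary 4 refers to it. It is proved in Section A.1 by the standard argument.

**Theorem 1** (Validity; Anonymous, 2026)**.** *The following hold for Algorithm 1, with or without tie-breaking.*

*(a) With probability at least $1-\delta$, the rule $h$ is feasible at $\alpha$.*

*(b) If instead $k_y=\lceil(n_y+1)(1-\alpha_y)\rceil$, with an infinite threshold when $k_y>n_y$, then $\mathbb E[e_y(h)]\le\alpha_y$ for both $y$.*

*(c) Both statements persist under any deployment distribution with the same class-conditional laws of the score.*

Define the p-value of a pair $z$ against label $y$ by

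$$p_y(z)=P_y(Z\prec_y z).$$

It is non-decreasing along $\prec_y$, and $\hat a_y=p_y(\theta_y)$ when the threshold is finite. The next lemma is classical (Wilks, 1941; Rüschendorf, 2009), and Section A.1 proves it for completeness.

**Lemma 2** (Uniform p-values)**.** *Under $P_y$, the variable $p_y(Z)$ is uniform on $[0,1]$. If $\theta_y$ is finite, then $\hat a_y$ is the $r_y$-th smallest of $n_y$ independent uniform variables, so $\hat a_y\sim\mathrm{Beta}(r_y,k_y)$. Moreover, $\hat a_0$ and $\hat a_1$ are independent.*

## 4 EFFICIENCY: WHAT DOES THE UNUSED BUDGET COST?

Calibration usually leaves $\hat a_y$ below $\alpha_y$, and the main theorem bounds the deferral that results. Section A.2 proves it together with its corollary.

**Theorem 3** (Deferral bound; Anonymous, 2026)**.** *Run Algorithm 1 with tie-breaking, and suppose that both thresholds are finite. Put $a'_y=\min(\hat a_y,\alpha_y)$ and $\omega=U^\star(a')-U^\star(\alpha)$. Let $c_0,c_1\in[0,1]$ be any numbers, possibly depending on the sample, such that*

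$$P_y(\eta_y<c_y)\le a'_y\qquad(y=0,1). \tag{3}$$

*Then $\mathrm{Reg}_s\ge0$ and, almost surely,*

$$U(h)\le U^\star(\alpha)+\mathrm{Reg}_s(\hat a)+\omega, \tag{4}$$

$$\omega\le\frac{\pi_0(\alpha_0-\hat a_0)_+}{c_0}+\frac{\pi_1(\alpha_1-\hat a_1)_+}{c_1}, \tag{5}$$

*with the conventions $0/0=0$ and $x/0=+\infty$ for $x>0$.*

The original statement is the case $c_0=1-t_{\rm FP}$ and $c_1=t_{\rm FN}$, where $t_{\rm FP}$ and $t_{\rm FN}$ are the values of $\eta_1$ at which the oracle tests of levels $a'_0$ and $a'_1$ split. These values satisfy (3). The first test flags whenever $\eta_1>t_{\rm FP}$, that is, whenever $\eta_0<c_0$, and its false-positive rate is at most $a'_0$. The second accepts whenever $\eta_1<c_1$, and its false-negative rate is at most $a'_1$. This check uses only the levels of the two tests, and not their optimality.

**Corollary 4** (Law of the unused budget; Anonymous, 2026)**.** *Under the hypotheses of Theorem 3, the variables $\hat a_y\sim\mathrm{Beta}(r_y,k_y)$ are independent. Writing $I_x(r,k)$ for the Beta distribution function and $B_q^{-1}(r,k)$ for its $q$-quantile,*

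$$\mathbb E[(\alpha_y-\hat a_y)_+]=\alpha_yI_{\alpha_y}(r_y,k_y)-\frac{r_y}{n_y+1}I_{\alpha_y}(r_y+1,k_y).$$

*For $\delta'\in(0,1)$, the bounds $\alpha_y-\hat a_y\le\gamma_y:=\alpha_y-B^{-1}_{\delta'/2}(r_y,k_y)$ hold for both $y$ with probability at least $1-\delta'$. They hold together with feasibility of $h$ at $\alpha$ with probability at least $1-\delta-\delta'$.*

The idea behind (5) is as follows. Take any rule that meets the tolerances. By (3), its exclusions of $y$ on $\{\eta_y<c_y\}$ already fit within the smaller budget $a'_y$, so all the excess error can be removed on $\{\eta_y\ge c_y\}$. There, each exclusion of $y$ is wrong with probability at least $c_y$. Removing one unit of class-$y$ error therefore costs at most $\pi_y/c_y$ units of deferral.

## 5 COMPARISON WITH THE ORIGINAL PROOF

### 5.1 The oracle problem need not be solved

Table 1 compares the two proofs of Theorem 3. The original consists of Proposition 2(a,b) of the source paper, proved in its Section A.2, and the preamble and Steps 1 and 2 of its Section A.4. Ours consists of Lemma 2 and Steps 1 and 2 of Section A.2 below.

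Table 1: Ingredients of the two proofs.

| Task | Source paper | This paper |
|---|---|---|
| Handle ties | Embed the pairs in the real line | Use p-values of the pairs |
| Compare $h$ with threshold rules | Generalized inverses and null intervals | A continuous variable misses a countable set |
| Compute the optimal deferral | ROC identity, with extremal randomized tests and an overlap case analysis | Not needed |
| Identify the optimal rule | Neyman–Pearson lemma with extended likelihood ratios | Not needed |
| Bound $\omega$ | ROC concavity and right-derivative bounds | Thin one rule and apply (1) |

The thinning step also works where the binary oracle formula is unavailable. With $K$ classes, let $A^\star(a)$ be the infimum of the expected size over randomized *nonempty* prediction sets whose class-$y$ miscoverage is at most $a_y$ for every $y$. Sadinle et al. (2019, Section 3.1) describe the version with deterministic sets as hard to solve in general. Let $\varphi_y$ be the probability of omitting label $y$. Thinning only puts labels back, so sets stay nonempty, and Step 2 of Section A.2 gives

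$$A^\star(a')-A^\star(\alpha)\le\sum_y\pi_y(\alpha_y-a'_y)/c_y$$

whenever $a'\le\alpha$ and (3) holds for every class.

### 5.2 The constants are attained

Let $X$ reveal $Y$ with probability $1/2$, independently of $Y$, and be blank otherwise. Assume $\alpha_0+\alpha_1\le1/2$. A rule feasible at $a\le\alpha$ has $\varphi_y(\text{blank})\le2a_y$. The best rule meets these two bounds and decides correctly on revealed cases, so $U^\star(a)=1/2-a_0-a_1$. Under $P_y$ we have $\eta_y\in\{\pi_y,1\}$, so $c_y=\pi_y$ satisfies (3). Both sides of (5) then equal $\sum_y(\alpha_y-a'_y)$.

The example also shows why we thin only on $\{\eta_y\ge c_y\}$. The best rule at $\alpha$ has $E[\varphi_y]=\alpha_y+\pi_{1-y}/2$. Multiplying $\varphi_y$ by $a'_y/\alpha_y$ everywhere would cost

$$\sum_y(\alpha_y-a'_y)\Big(1+\frac{\pi_{1-y}}{2\alpha_y}\Big),$$

which is $3.5$ times the bound (5) when $\pi_y=1/2$ and $\alpha_y=0.1$.

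## 6 RELATED WORK

**Class-specific error control.** Lei (2014) and Sadinle et al. (2019) characterize the least ambiguous classifiers through the Neyman–Pearson lemma. Anonymous (2026) builds on that characterization, and its proof is the only earlier proof of Theorem 3 that we know. Ndaoud et al. (2024) and Rava & Gang (2026) study error rates conditional on a decision being made. The latter bound the cost of calibration in that different problem by moving the ideal thresholds, under smoothness assumptions.

**Randomized abstention.** The closest precedent for our construction is that of Kalan et al. (2026). They remove slack from class-conditional constraints by mixing each class's rule with one that never excludes that class. This is the uniform thinning of Section 5.2. Restricting it by the posterior is what gives the constants in (5). The principle that a posterior threshold sets the exchange rate between errors and rejections goes back to Chow (1970), and the pointwise comparison in (6) below is of the kind used by Neyman & Pearson (1933).

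**Tolerance limits and conformal calibration.** The Beta law for the coverage of an order statistic is due to Wilks (1941), and Rüschendorf (2009) gives an account of the randomized probability integral transform. The symmetry argument that we use for it is folklore. High-probability calibration by order statistics appears in Vovk (2012), Tong et al. (2018), and Park et al. (2020), and Li et al. (2022) apply it to both classes.

## 7 DISCUSSION AND LIMITATIONS

The deferral bound follows from two comparisons. The calibrated rule defers no more than any threshold rule that meets its realized error levels. Any feasible rule can be thinned to meet lower levels at a price set by the posterior.

The statements proved here belong to the source paper, apart from the freedom in (3) and the remarks of Section 5. We claim no novelty for the proofs of Theorem 1, Lemma 2, or Corollary 4. We neither use nor reprove the ROC formula and the optimality of the posterior, which remain the way to compute $U^\star$. Like the original theorem, ours does not bound the regret of any particular learner.

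## A PROOFS

### A.1 Proof of Lemma 2 and Theorem 1

*Lemma 2.* Take $m+1$ independent copies of $Z$ under $P_y$. The noise makes them distinct almost surely. The moment $E_y[p_y(Z)^m]$ is the probability that the first copy comes last in the order $\prec_y$, which is $1/(m+1)$ by symmetry. These are the moments of the uniform law, and moments determine a law on $[0,1]$.

The p-values of the class-$y$ calibration pairs are thus independent and uniform. Since $p_y$ is non-decreasing along $\prec_y$, the $r_y$-th smallest of them is $p_y(\theta_y)=\hat a_y$. The two classes use independent samples. □

*Theorem 1.* With tie-breaking, (2) gives $e_y(h)\le\hat a_y$. Without it, draw the noise anyway. The raw thresholds are the first coordinates of the $\theta_y$, and the raw rule excludes $y$ only when the score lies strictly beyond threshold $y$. This forces $Z\in C_y$, so again $e_y(h)\le\hat a_y$.

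An infinite threshold has $\hat a_y=0$. For a finite one, $\hat a_y>\alpha_y$ exactly when at least $k_y$ of the $n_y$ uniform variables in Lemma 2 exceed $\alpha_y$. This has probability at most $\delta_0$, so independence and $(1-\delta_0)^2=1-\delta$ give (a). The proof of Lemma 2 applies to any fixed rank, and the ranks in (b) give $\mathbb E[\hat a_y]=1-k_y/(n_y+1)\le\alpha_y$. Part (c) holds because $e_y(h)$ depends on the deployment distribution only through the class-$y$ law of the score. □

### A.2 Proof of Theorem 3 and Corollary 4

Every threshold rule is a rule, so $\mathrm{Reg}_s\ge0$.

*Step 1: comparison with threshold rules.* The law of $p_y(Z)$ under $P$ does not depend on the calibration sample and has at most countably many atoms, while $\hat a_y$ has a density by Lemma 2. Hence almost every sample satisfies $P(p_y(Z)=\hat a_y)=0$ for both $y$. Fix such a sample, and let $g$ be any threshold rule feasible at $\hat a$.

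If $g$ excludes $y$ at $z$, it does so at every $z'\prec_y z$, and therefore $p_y(z)\le e_y(g)\le\hat a_y$. If $h$ defers at $z$, then $z\notin C_y$ by (2), and therefore $p_y(z)\ge p_y(\theta_y)=\hat a_y$. So the event that $g$ decides while $h$ defers has probability zero, and $U(h)\le U(g)$. Taking the infimum over $g$ and using $a'\le\hat a$,

$$U(h)\le U^\star_s(\hat a)=U^\star(\hat a)+\mathrm{Reg}_s(\hat a)\le U^\star(a')+\mathrm{Reg}_s(\hat a).$$

Since $U^\star(a')=U^\star(\alpha)+\omega$, this is (4).

*Step 2: thinning.* Let $\varphi$ be any rule feasible at $\alpha$. For each $y$, put

$$d_y=q_y\,\varphi_y\,\mathbf 1\{\eta_y\ge c_y\},$$

where $q_y$ is the smallest number in $[0,1]$ for which $E_y[\varphi_y-d_y]\le a'_y$. It exists because this expectation is affine in $q_y$ and, by (3), is at most $a'_y$ when $q_y=1$. By minimality,

$$E_y[d_y]=(e_y(\varphi)-a'_y)_+\le\alpha_y-a'_y=(\alpha_y-\hat a_y)_+,$$

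and $d_y=0$ if the right side is zero. Since $d_y$ vanishes where $\eta_y<c_y$, identity (1) gives

$$c_yE[d_y]\le E[\eta_yd_y]=\pi_yE_y[d_y]\le\pi_y(\alpha_y-\hat a_y)_+. \tag{6}$$

Because $0\le d_y\le\varphi_y$, the pair $(\varphi_0-d_0,\varphi_1-d_1)$ is a rule, and it is feasible at $a'$. With the stated conventions when $c_y=0$, it follows that

$$U^\star(a')\le U(\varphi)+E[d_0]+E[d_1]\le U(\varphi)+\sum_{y=0}^1\frac{\pi_y(\alpha_y-\hat a_y)_+}{c_y}.$$

The infimum over $\varphi$ gives (5), which completes the proof of Theorem 3. □

*Step 3: the corollary.* Lemma 2 gives the laws and their independence. The Beta densities satisfy $xf_{r,k}(x)=\frac r{r+k}f_{r+1,k}(x)$, and $r_y+k_y=n_y+1$. Integrating $(\alpha_y-x)f_{r_y,k_y}(x)$ over $[0,\alpha_y]$ therefore gives the expectation, as in the source paper. Each event $\{\hat a_y<B^{-1}_{\delta'/2}(r_y,k_y)\}$ has probability $\delta'/2$. A union bound over these two events, and then over the failure event of Theorem 1(a), gives the last two claims. □
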